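# Smooth and Piecewise Smooth Subproblems: Bounds on the Optimal Order of Convergence in $n$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth penalties give smoother augmented Lagrangian subproblems than the classical quadratic penalty. We bound how much any solver can gain from this, as measured by its asymptotic order of convergence per evaluation. Let $\tau_n>1$ solve $t^n(t-1)=1$. For strongly monotone $C^2$ equations in $\mathbb R^n$, we prove that $\tau_n$ is exactly the optimal order among all deterministic or randomized methods that evaluate the operator, with no restriction on memory. We attain this order for locally Lipschitz, strongly monotone operators that are only piecewise $C^{1,1}$, without differentiability at the solution. For strongly convex minimization using values and gradients, the optimal order is at least $\tau_n$ and at most $\tau_{n-1}$ on $C^3$ functions. Even on real analytic functions, it is at most the root of $t^{n-1}(t-1)=2$. In all these classes, accuracy $\varepsilon$ therefore costs $(1+o(1))(n/\ln n)\ln\ln(1/\varepsilon)$ evaluations in the worst case, where first $\varepsilon\to0$ and then $n\to\infty$. All results assume exact arithmetic.

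## 1 Introduction and motivation

Eckstein and Silva [7] built an augmented Lagrangian solver whose inner loop uses only function values and gradients. One of their aims was to exploit double-regularization penalties [2, 17], which preserve the smoothness of the problem data. In their experiments, as in those of [3], the classical penalty performed best, although its subproblems are not twice differentiable. They suggested that semismoothness of the gradient helps to explain this outcome.

Experiments with one inner solver cannot tell us whether another would profit from the extra smoothness. To decide that, one needs a fast method for the classical subproblems, together with a bound on the speed of *every* method for the smooth ones. We supply both for the asymptotic order of convergence. Two lines of earlier work are closest.

- **Optimal orders for smooth problems.** Brent, Winograd and Wolfe [5] settled scalar root finding: with values of an analytic function and its first $p$ derivatives, the optimal order is $p+2$. In $\mathbb R^n$, Wolfe's secant method [20] has order $\tau_n$ when its points remain in general position [14, Chapter 11], and Brent [4] compared other efficient methods. Woźniakowski [21] and Jankowska [9] studied maximal orders for iterations using a prescribed finite amount of information. Lower bounds of order $\ln\ln(1/\varepsilon)$ are also known on average in one dimension [13], and for second-order methods in sufficiently high dimension [1]. We know of no earlier sharp bound for unrestricted methods in a fixed dimension $n\ge2$.

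- **Superlinear methods for nonsmooth problems.** Newton's method extends to semismooth equations [16], given generalized Jacobians. The quasi-Newton and multivariate secant methods of [10, 15, 18] use explicit knowledge of the pieces or of a composite structure. For sharp semismooth functions with known optimal value, Charisopoulos and Davis [6] use $O(n\ln\ln(1/\varepsilon))$ values and subgradients.

Define $\tau_n>1$ and $\theta_n>1$ by
$$\tau_n^{\,n}(\tau_n-1)=1,\qquad \theta_n^{\,n-1}(\theta_n-1)=2. \tag{1}$$
We prove the following bounds on the optimal order per evaluation. Equations are strongly monotone and locally Lipschitz, and an evaluation returns the operator value. Objectives are strongly convex with locally Lipschitz gradient, and an evaluation returns the value and the gradient.

| Problem | Smoothness | At least | At most |
|---|---|---|---|
| Equation | $C^2$, or piecewise $C^{1,1}$ | $\tau_n$ | $\tau_n$ |
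| Equation | real analytic | $\tau_n$ | $\tau_{n-1}$ |
| Minimization | $C^3$, or piecewise $C^{1,1}$ gradient | $\tau_n$ | $\tau_{n-1}$ |
| Minimization | real analytic | $\tau_n$ | $\theta_n$ |

Every entry is $1+(1+o(1))(\ln n)/n$. The upper bounds allow randomization, unlimited memory and arbitrary evaluation points. They hold for almost every strongly monotone perturbation of any given problem, under explicit Gaussian distributions.

Section 2 constructs the method of order $\tau_n$. Section 3 proves the upper bounds, including an extension of the bound of [5] to every dimension and every number of derivatives. Section 4 applies the results to augmented Lagrangians, and Section 5 states what remains open.

## 2 A secant method for piecewise smooth monotone operators

Call $F:\mathbb R^n\to\mathbb R^n$ *regular* if it is locally Lipschitz and, for some $\mu>0$,
$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'.$$
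A regular operator has a unique zero $z$, and $\|x-z\|\le\|F(x)\|/\mu$. We consider two problems:

- **(E)** Find $z$, where an evaluation at $x$ returns $F(x)$.
- **(M)** Minimize $f$, where $F=\nabla f$ and an evaluation returns $f(x)$ and $F(x)$.

A *method* chooses its $k$th evaluation point $x^k$ as a Borel function of the earlier answers and of a random seed. A method that stops is regarded as repeating its last point. Put
$$\Lambda_k=\max\{1,\ln(1/\|x^k-z\|)\}\in[1,\infty].$$
The sequence has *order at least $t$* if $\liminf_k\Lambda_k^{1/k}\ge t$, and *order at most $t$* if $\limsup_k\Lambda_k^{1/k}\le t$. The *optimal order* of a class is the supremum of those $t$ for which one method has order at least $t$, with probability one, on each member of the class.

A continuous $F$ is *piecewise $C^{1,1}$* if each point has a neighborhood on which $F(x)\in\{F_1(x),\dots,F_N(x)\}$ for finitely many maps $F_i$ with Lipschitz Jacobians. Our method has no access to the pieces. It approaches $z$ along directions
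$$v(s)=(1,s,\dots,s^{n-1}),\qquad s>0\text{ small},$$
for which $F$ has a single linearization. This choice is the familiar lexicographic perturbation; compare [12].

**Lemma 2.1** *Let $F$ be regular and piecewise $C^{1,1}$. There are a nonsingular matrix $J$ and constants $M,s_0>0$ such that*
$$\|F(z+a)-Ja\|\le M\|a\|^2 \tag{2}$$
*whenever $a=r(v(s)+e)$ with $0<s\le s_0$, $0<r\le s^n$ and $\|e\|\le s^n$.*

*Proof.* By continuity, we may discard the pieces at $z$ with $F_i(z)\ne0$. Let $J_i=F_i'(z)$. Choose $\delta,M>0$ so that, for $\|a\|<\delta$, the remaining pieces represent $F(z+a)$ and satisfy $\|F_i(z+a)-J_ia\|\le M\|a\|^2$.

For each pair with $J_i\ne J_j$, choose a nonzero row $c$ of $J_i-J_j$. The polynomial $\langle c,v(s)\rangle$ is nonzero and has degree less than $n$. After changing the sign of $c$ if necessary, we have $\langle c,v(s)\rangle\ge\kappa s^{n-1}$ for some $\kappa>0$ and all small $s>0$. Define the open convex set
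$$\Omega=\{a:\ \|a\|<\delta,\ \ \langle c,a\rangle>2M\|a\|^2\text{ for every chosen }c\}.$$
For $a$ as in the statement,
$$\langle c,a\rangle\ge r(\kappa s^{n-1}-\|c\|s^n),\qquad \|a\|^2=O(rs^n).$$
Hence $a\in\Omega$ if $s_0$ is small enough.

If $a\in\Omega$ and $J_i\ne J_j$, then $\|(J_i-J_j)a\|>2M\|a\|^2$, so $F_i(z+a)\ne F_j(z+a)$. Group the pieces according to their Jacobian at $z$. For each group, consider the set of $a\in\Omega$ at which $F(z+a)$ agrees with one of its members. These finitely many sets are relatively closed and disjoint, and they cover the connected set $\Omega$. One of them is therefore all of $\Omega$, and the corresponding Jacobian $J$ satisfies (2) throughout $\Omega$.

Finally, $a\in\Omega$ implies $\lambda a\in\Omega$ for $0<\lambda\le1$. Thus $F(z+\lambda a)/\lambda\to Ja$ as $\lambda\downarrow0$. Strong monotonicity gives $\langle J(a-a'),a-a'\rangle\ge\mu\|a-a'\|^2$ for $a,a'\in\Omega$. Since $\Omega$ is nonempty and open, $J$ is nonsingular. □

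The algorithm displaces each secant estimate by more than its error, but by too little to change the order. Controlling the geometry of secant points is an old idea for smooth problems [8, 11]. Here the displacement also keeps the points in the region where (2) holds. Write $\tau=\tau_n$.

**Algorithm 2.2 Displaced Secant Method**

1. **Initialization:** Choose $u\in\mathbb R^n$ and let $j=1$.

2. **Base point:** Evaluate $F(u)$ and let $\gamma=\|F(u)\|$. If $\gamma=0$, stop. If $\gamma\ge1$, go to Step 4.

3. **Run:** Set
$$\omega=\gamma^{1/(\tau^{n+1}+2)},\qquad s=\frac1{\ln(1/\omega)},\qquad r_k=\omega^{\tau^k+1}.$$
Let $v^1,v^2,\dots$ cycle through $v(s),v(2s),\dots,v(ns)$. For $k=1,2,\dots$:

   (a) If $k\le n+1$, let $\hat x^k=u$. Otherwise, let $\hat x^k=\sum_{i=k-n-1}^{k-1}\lambda_ix^i$, where
   $$\sum_{i=k-n-1}^{k-1}\lambda_i=1,\qquad \sum_{i=k-n-1}^{k-1}\lambda_iF(x^i)=0. \tag{3}$$
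   If (3) is singular, go to Step 4.

   (b) Evaluate $F$ at $x^k=\hat x^k+r_kv^k$. If $\|F(x^k)\|>r_k/s$, go to Step 4.

4. **Safeguard:** Replace $u$ by $u-F(u)/(j\gamma)$, increase $j$ by one, and return to Step 2.

Within the algorithm, the index $k$ restarts with each run.

**Lemma 2.3** *Let $F$ be regular and piecewise $C^{1,1}$. If $\gamma>0$ is sufficiently small, the run in Step 3 is never abandoned.*

*Proof.* The constants in $O(\cdot)$ below depend only on $F$ and $n$. As $\gamma\to0$, both $s$ and $\omega$ tend to zero, and each positive power of $\omega$ tends to zero faster than each power of $s$. The definitions and (1) give
$$\gamma=\omega r_{n+1},\qquad r_{k-1}r_{k-n-1}=\omega r_k,\qquad r_{k+1}/r_k\le\omega^{\tau-1}. \tag{4}$$
We prove by induction that $\hat x^k$ is defined and that
$$\|\hat x^k-z\|\le\sqrt\omega\,r_k. \tag{5}$$

Whenever (5) holds at index $i$, we have $x^i-z=r_i(v^i+e^i)$ with $\|e^i\|\le\sqrt\omega\le s^n$ and $r_i\le s^n$. Lemma 2.1 then gives
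$$J^{-1}F(x^i)=x^i-z+O(r_i^2)=r_i\big(v^i+O(\sqrt\omega)\big). \tag{6}$$
In particular, $\|F(x^i)\|=O(r_i)$, so the test in Step 3(b) is passed.

For $k\le n+1$, (5) follows from $\|u-z\|\le\gamma/\mu\le\omega r_k/\mu$. Now let $k\ge n+2$. Up to ordering, $v^{k-n-1},\dots,v^{k-2}$ are the columns of $\operatorname{diag}(1,s,\dots,s^{n-1})$ times a fixed nonsingular Vandermonde matrix. By (6), the matrix with columns $F(x^i)/r_i$, $k-n-1\le i\le k-2$, therefore has an inverse of norm $O(s^{1-n})$.

It follows that the linear relations $\sum_{i=k-n-1}^{k-1}\beta_iF(x^i)=0$ form a line, spanned by a vector with
$$\beta_{k-1}=1,\qquad |\beta_i|=O(s^{1-n}r_{k-1}/r_i).$$
For $i\le k-2$, the last quantity is $O(s^{1-n}\omega^{\tau-1})$. Thus $\sum_i\beta_i\ge1/2$, system (3) is nonsingular, and $|\lambda_i|\le2|\beta_i|$. By (3), (6) and (4),
$$\hat x^k-z=\sum_i\lambda_i\big(x^i-z-J^{-1}F(x^i)\big)=O(s^{1-n}r_{k-1}r_{k-n-1})=O(s^{1-n}\omega r_k).$$
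This proves (5) when $\gamma$ is below a threshold independent of $k$. □

**Theorem 2.4** *If $F$ is regular and piecewise $C^{1,1}$, then Algorithm 2.2 has order at least $\tau_n$ from every starting point.*

*Proof.* Suppose that Step 4 is executed infinitely often, producing base points $u^j$. Then
$$\|u^{j+1}-z\|^2\le\|u^j-z\|^2-\frac{2\mu}{j}\,\frac{\|u^j-z\|^2}{\|F(u^j)\|}+\frac1{j^2}.$$
Hence $\|u^j-z\|$ converges. Since $F$ is Lipschitz on bounded sets, we also obtain $\sum_j\|u^j-z\|/j<\infty$. Therefore $u^j\to z$, which contradicts Lemma 2.3.

So the algorithm either stops at $z$ or, after finitely many evaluations, begins a run that never ends. In that run, $\|x^k-z\|\le\omega^{\tau^k+1}/(s\mu)$, and each step uses one evaluation. A finite shift of the index does not change the order. □

## 3 Limits on the order of arbitrary methods

Any $n$ consecutive evaluation points lie on a hyperplane that is known before the last of them is evaluated. We show that the solution of a random problem is unlikely to be very close to this hyperplane. The proof uses the earlier hyperplanes to build a perturbation that changes no earlier answer but moves the solution across the new one.

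### 3.1 Random perturbations

Let the coefficients $\xi$ below be independent standard normal variables, and let $\alpha$ denote a multi-index. Fix a $C^\infty$ function $\chi$ that equals one for $\|x\|\le\sqrt n$ and zero for $\|x\|\ge2\sqrt n$. Define
$$G_{\rm an}(x)=\sum_\alpha\xi_\alpha\,\frac{e^{-\|x\|^2}x^\alpha}{|\alpha|!} \tag{7}$$
and, for $\sigma\in\{2,3\}$,
$$G_\sigma(x)=\sum_{i\ge0}\ \sum_{\substack{a\in\mathbb Z^n\\ \|a\|\le4^i}}\ \sum_{|\alpha|\le2}\xi_{i,a,\alpha}\,\frac{2^{-\sigma i}}{(i+1)^3}\,\chi(2^ix-a)\,(2^ix-a)^\alpha. \tag{8}$$
Almost surely, $G_{\rm an}$ is real analytic with each derivative bounded, and $G_\sigma$ is $C^\sigma$ with bounded derivatives through order $\sigma$. Appendix A verifies these facts.

Fix $\eta>0$. For (E), fix any locally Lipschitz $F_0$ and let $F=F_0+\eta(G^1,\dots,G^n)$, where the $G^i$ are independent copies of $G$. For (M), fix any $f_0$ with locally Lipschitz gradient and let $f=f_0+\eta G$. We use two models.

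- **Analytic model.** Here $G=G_{\rm an}$. For a fixed $p\ge0$, an evaluation reveals the perturbation and its derivatives through order $p$ in (E), and through order $p+1$ in (M).
- **Finite model.** Here $G=G_2$ in (E) and $G=G_3$ in (M). An evaluation reveals the same information as above, with $p=0$.

The method may know $F_0$ or $f_0$ completely, and its seed is independent of $\xi$. The case $p=0$ thus includes all methods of Section 2.

For each $k\ge1$, choose an affine function
$$\ell_k(x)=\langle w^k,x\rangle-b_k,\qquad\|w^k\|=1,$$
that vanishes at $x^i$ for $\max\{1,k-n+1\}\le i\le k$. Gram–Schmidt orthogonalization provides a Borel choice. Set $\ell_0\equiv1$. Let $\mathcal H_k$ be the history consisting of the seed and the first $k-1$ answers. It determines $x^1,\dots,x^k$ and $\ell_1,\dots,\ell_k$.

Fix an integer $m\ge1$, and let $B_m$ be the closed ball of radius $m$ about the origin. Let $E_m$ be the event that, on $B_m$, the operator $F$ is $m$-Lipschitz, is strongly monotone with modulus $1/m$, and has a zero $z$. If $F$ is regular, some $E_m$ occurs.

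Take a deterministic sequence $1\ge d_1\ge d_2\ge\dots>0$, and put $d_j=1$ for $j\le0$. Define
$$Z_k=\{x\in B_m:\ |\ell_j(x)|>d_j\ \ (1\le j<k),\quad |\ell_k(x)|\le d_k\},$$
and let $A_k$ be the event that $E_m$ occurs and $z\in Z_k$.

Given $\mathcal H_k$, call a finitely supported coefficient vector $c$ *invisible* if adding it to $\xi$ changes none of the answers at $x^1,\dots,x^{k-1}$. Norms of coefficient vectors are Euclidean.

**Lemma 3.1** *Condition on $\mathcal H_k$. Let $c\ne0$ be invisible, and let $V$ be the change in $F$ caused by adding $c/\|c\|$ to $\xi$. Suppose that, on a Borel set $Z\subseteq Z_k$,*
$$\|V(x)\|\ge\upsilon>0,\qquad \min_\pm\left\|\frac{V(x)}{\|V(x)\|}\pm w^k\right\|\le\frac1{2m^2}. \tag{9}$$
*Then $\mathbb P(E_m,\ z\in Z\mid\mathcal H_k)\le4m^3d_k/\upsilon$.*

*Proof.* Each answer is a finite list of inner products of $\xi$ with square-summable vectors determined by the preceding history. Apply Gaussian conditioning to one answer at a time. Given $\mathcal H_k$, the sequence $\xi$ is then Gaussian, and its covariance is the orthogonal projector onto the complement of the span of those vectors. This is the standard description of adaptive Gaussian information [19, Chapter 6].

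Assume $\|c\|=1$. Invisibility says that $c$ lies in that complement. So, conditionally, $T=\langle c,\xi\rangle$ is normal with variance one and is independent of $\xi-Tc$. Condition also on $\xi-Tc$, and write $F_t=\bar F+tV$ for the operator obtained when $T=t$.

Suppose that the event in question occurs for two values $t\ne t'$, with zeros $z,z'\in Z$. Then $F_t(z')=(t-t')V(z')\ne0$. Since $F_t(z)=0$,
$$\|F_t(z')\|\le m\|z'-z\|,\qquad \left\langle\frac{F_t(z')}{\|F_t(z')\|},z'-z\right\rangle\ge\frac{\|z'-z\|}{m^2}.$$
Together with (9), these inequalities give
$$2d_k\ge|\langle w^k,z'-z\rangle|\ge\frac{\|z'-z\|}{2m^2}\ge\frac{|t-t'|\,\upsilon}{2m^3}.$$
The set of such $t$ therefore has diameter at most $4m^3d_k/\upsilon$. The density of $T$ is less than one, which proves the claim. □

The second condition in (9) holds whenever $V(x)$ is a nonzero multiple of $w^k+e$ with $\|e\|\le1/(4m^2)$.

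### 3.2 Invisible perturbations and the main bound

Constants in this subsection may depend on $n,m,p,\eta$ and on the number $\epsilon$ in Lemma 3.3. They do not depend on the method, on $k$, or on the $d_j$. Put $\nu=1$ for (E) and $\nu=2$ for (M).

**Lemma 3.2** *In the analytic model, let*
$$D_k=\prod_{j\ge0}d_{k-1-jn}^{\,p+1}\ \prod_{j\ge1}d_{k-jn}^{\,\nu-1}.$$
*There is a constant $C_0\ge1$ such that*
$$d_k\le\frac{d_{k-1}}{C_0k}\quad\Longrightarrow\quad \mathbb P(A_k)\le e^{C_0k^2}\,\frac{d_k}{D_k}. \tag{10}$$

*Proof.* Condition on $\mathcal H_k$, and assume $Z_k\ne\emptyset$. Then $|b_k|\le m+1$. Define
$$\bar\ell_j=\frac{\ell_j}{1+|b_j|},\qquad Q_j=\bar\ell_j\,\bar\ell_{j-n}\,\bar\ell_{j-2n}\cdots,$$
where the product runs over positive indices and an empty product is one. The polynomial $Q_j$ vanishes at all of $x^1,\dots,x^j$.

For $x\in B_m$ we have $1+|b_j|\le1+m+|\ell_j(x)|$. Hence
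$$|\bar\ell_j(x)|\ge d_j/(m+2)\qquad(x\in Z_k,\ 1\le j<k). \tag{11}$$
The absolute values of the coefficients of $\bar\ell_j$ sum to at most $\sqrt n$. So if $P$ is a product of at most $N=(p+2)k$ such factors, then $e^{-\|x\|^2}P(x)$ is a finite sum of the form (7). Its coefficient vector has norm at most
$$N!\,n^{N/2}\le e^{Ck^2}. \tag{12}$$

For (E), use the perturbation $e^{-\|x\|^2}Q_{k-1}(x)^{p+1}w^k$. Its derivatives through order $p$ vanish at $x^1,\dots,x^{k-1}$, so its coefficient vector is invisible. It is everywhere parallel to $w^k$. By (11) and (12), condition (9) holds on $Z_k$ with $\upsilon=e^{-Ck^2}D_k$.

For (M), use $\psi=e^{-\|x\|^2}Q_kQ_{k-1}^{p+1}$. Its derivatives through order $p+1$ vanish at $x^1,\dots,x^{k-1}$. Write $\psi=\ell_kR$, where
$$R=\frac{e^{-\|x\|^2}Q_{k-n}Q_{k-1}^{p+1}}{1+|b_k|}.$$
On $Z_k$, we have $|R|\ge e^{-Ck}D_k$ by (11). Moreover,
$$\nabla\psi=R\left(w^k+\ell_k\frac{\nabla R}{R}\right),\qquad \left\|\ell_k\frac{\nabla R}{R}\right\|\le d_k\left(2m+\frac N{d_{k-1}}\right)\le\frac1{4m^2},$$
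provided that $C_0$ is large enough. Again (9) holds with $\upsilon=e^{-Ck^2}D_k$.

In both cases, apply Lemma 3.1 with $Z=Z_k$ and average over the history. □

In the finite model, a cutoff removes all the older points at once. The right place for the cutoff depends on the unknown $z$, so we must also show that only a few places need to be considered.

**Lemma 3.3** *In the finite model, let $h=n+1$ for (E) and $h=n$ for (M). For every $\epsilon>0$, implication (10) holds for some $C_0\ge1$ with*
$$D_k=d_{k-1}\,d_{k-h}^{\,1+\epsilon}.$$

*Proof.* Condition on $\mathcal H_k$. Put $Y=\{x^j:1\le j\le k-h\}$ and $d=d_{k-h}$, so that $d\ge d_{k-1}$. Since $\ell_j(x^j)=0$, each $x\in Z_k$ satisfies $\operatorname{dist}(x,Y)\ge d$. The distance to the empty set is taken to be infinite.

Let $i_0$ be the smallest integer with $2^{i_0}\ge m+\sqrt n$. To each $x\in Z_k$ assign the smallest $i\ge i_0$ such that
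$$3\sqrt n\,2^{-i}\le\operatorname{dist}(x,Y),$$
together with a lattice point $a$ satisfying $\|2^ix-a\|\le\sqrt n/2$. Then $\|a\|\le4^i$. The function $\chi_{i,a}=\chi(2^i\,\cdot-a)$ equals one near $x$ and vanishes near $Y$.

At most $C$ pairs are assigned with $i=i_0$. If $i>i_0$, minimality gives $\operatorname{dist}(x,Y)<6\sqrt n\,2^{-i}$, so $a$ lies within $7\sqrt n$ of $2^iY$. Consequently, at most $Ck$ pairs are assigned at each level, and every assigned level satisfies
$$2^i\le C/d. \tag{13}$$
For an assigned pair, let $Z_{i,a}=\{x\in Z_k:\|2^ix-a\|\le\sqrt n/2\}$. These sets cover $Z_k$.

Fix one such pair. Use the perturbation
$$\chi_{i,a}\,\ell_{k-1}\,w^k\quad\text{for (E)},\qquad\qquad \chi_{i,a}\,\ell_{k-1}\,\ell_k\quad\text{for (M)}.$$
Both vanish near $Y$. In (E), $\ell_{k-1}$ vanishes at each remaining point among $x^1,\dots,x^{k-1}$. In (M), both affine factors vanish at each remaining point. Thus neither perturbation changes an earlier answer.

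Let $x\in Z_{i,a}$. When $\ell_j$ is written in the variable $2^i\,\cdot-a$, the absolute values of its coefficients sum to at most $|\ell_j(x)|+2\sqrt n\,2^{-i}$. For $j=k$, this is at most $C2^{-i}$, by (13) and $d_k\le d$. Recall that $\sigma=2$ in (E) and $\sigma=3$ in (M). In both cases, the perturbation is therefore represented in (8) by an invisible vector with
$$\|c\|\le C(i+1)^3\,2^{2i}\big(|\ell_{k-1}(x)|+2^{-i}\big).$$

At $x$, the perturbation in (E) equals $\ell_{k-1}(x)w^k$. The gradient of the perturbation in (M) equals $\ell_{k-1}(x)(w^k+e)$, where $\|e\|\le d_k/d_{k-1}\le1/(4m^2)$ for large $C_0$. So the direction condition in (9) holds, and
$$\frac1{\|V(x)\|}\le C(i+1)^3\left(2^{2i}+\frac{2^i}{d_{k-1}}\right)\le\frac{C(i+1)^3}{d\,d_{k-1}}.$$
Apply Lemma 3.1 to each $Z_{i,a}$ and sum. Using (13), we obtain
$$\mathbb P(A_k\mid\mathcal H_k)\le Ck\big(1+\ln(1/d)\big)^4\frac{d_k}{d\,d_{k-1}}.$$
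Since $(1+\ln(1/d))^4\le Cd^{-\epsilon}$, the result follows. □

**Theorem 3.4** *Fix a method, $\eta>0$, and $F_0$ or $f_0$ as in Section 3.1. Almost surely on the event that $F$ is regular, no $x^k$ equals $z$, and the following bounds hold.*

1. *In the analytic model, the order is at most the root $t>p+1$ of*
$$t^{n-1}(t-p-1)=\nu, \tag{14}$$
*where $\nu=1$ for (E) and $\nu=2$ for (M).*
2. *In the finite model, the order is at most $\tau_n$ for (E) and at most $\tau_{n-1}$ for (M).*

*Proof.* Fix $m$, $\epsilon>0$ and $\beta\in(0,1)$. With $D_k$ and $C_0$ from the appropriate lemma, define recursively
$$d_k=\beta\,2^{-k}e^{-C_0k^2}D_k.$$
Since $D_k\le d_{k-1}$, this sequence decreases and satisfies the hypothesis of (10). Thus $\mathbb P(A_k)\le\beta2^{-k}$. On $E_m$, outside an event of probability at most $\beta$, no $A_k$ occurs. By induction on $k$, we then have
$$\|x^k-z\|\ge|\ell_k(z)|>d_k\qquad\text{for all }k. \tag{15}$$

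The numbers $y_k=\ln(1/d_k)$ satisfy
$$y_k=\sum_{i\ge1}a_iy_{k-i}+q_k,\qquad q_k=C_0k^2+k\ln2+\ln(1/\beta),$$
where the $a_i\ge0$ are the exponents in $D_k$, and $y_j=0$ for $j\le0$. Let $t>1$ solve $\sum_ia_it^{-i}=1$. Then
$$y_kt^{-k}\le\max_{j<k}y_jt^{-j}+q_kt^{-k}.$$
It follows that $y_k\le t^k\sum_{j\ge1}q_jt^{-j}=O(t^k)$. By (15), the order is at most $t$.

In the analytic model, the equation for $t$ is
$$\frac{(p+1)t^{-1}+(\nu-1)t^{-n}}{1-t^{-n}}=1,$$
which is (14). In the finite model it is $t^{h-1}(t-1)=1+\epsilon$, whose root tends to $\tau_{h-1}$ as $\epsilon\downarrow0$. Let $\beta$ and then $\epsilon$ tend to zero along sequences, and take the union over $m$. □

For (E) with $n=1$, equation (14) gives the bound $p+2$ of [5].

Reporting unevaluated estimates does not help. If a method reports $\tilde x^k$ after $k-1$ evaluations, apply (10) to the method that uses $\tilde x^k$ as its $k$th point. Summing over $k$ shows that $\|\tilde x^k-z\|>d_k$ for all $k$ as well, at the cost of another $\beta$ in probability.

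**Corollary 3.5** *The bounds in the table of Section 1 hold. In particular, the optimal order for regular $C^2$ equations is exactly $\tau_n$.*

*Proof.* Every class in the table consists of regular, piecewise $C^{1,1}$ operators, so Theorem 2.4 gives the lower bounds.

For the upper bounds, take $p=0$ and either $F_0(x)=x$ or $f_0(x)=\|x\|^2/2$. For small $\eta$, the event $\sup_x\|F'(x)-I\|\le1/2$ has positive probability, and on it $F$ is regular. By Theorem 3.4 and Fubini's theorem, each method has a fixed instance of the required smoothness on which the stated bound holds for almost every seed. □

Order $t$ corresponds to $(1+o(1))\ln\ln(1/\varepsilon)/\ln t$ evaluations as $\varepsilon\to0$. To find the dependence on $n$, fix $0<\delta<1$ and put $\ln t=(1\pm\delta)(\ln n)/n$. Then
$$\ln\big(t^{n-1}(t-1)\big)=\pm\delta\ln n+O(\ln\ln n).$$
Since the left side increases with $t$,
$$\ln\tau_n\sim\ln\tau_{n-1}\sim\ln\theta_n\sim\frac{\ln n}{n}. \tag{16}$$
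This gives the evaluation count stated in the abstract.

## 4 Application to convex programming

Consider
$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,l,$$
where $f$ and the $g_i$ are convex on $\mathbb R^n$ and have locally Lipschitz Hessians. Given multipliers $y$ and a penalty $P$, an augmented Lagrangian subproblem minimizes
$$\varphi(x)=f(x)+P(g(x),y)+\frac\zeta2\|x-\bar x\|^2,\qquad\zeta\ge0. \tag{17}$$
The classical penalty with parameter $\rho>0$ is
$$P(u,y)=\frac1{2\rho}\sum_{i=1}^l\big(\max\{0,y_i+\rho u_i\}^2-y_i^2\big).$$
For this penalty and for the smooth penalties in [7], $\varphi$ is strongly convex whenever $\zeta>0$ or $f$ is strongly convex.

**Corollary 4.1** *Suppose that $\varphi$ is strongly convex on $\mathbb R^n$ and has a locally Lipschitz gradient.*

1. *For the classical penalty, Algorithm 2.2 minimizes $\varphi$ with order at least $\tau_n$ per gradient evaluation. This holds even if $y_i+\rho g_i(z)=0$ for some or all $i$.*
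2. *For any penalty, replace $f$ by $f+\eta G$. Fix a method that accesses this objective through values and gradients, and that may know all the other data. Almost surely on the event that the perturbed subproblem is strongly convex, its order is at most $\theta_n$ if $G=G_{\rm an}$, and at most $\tau_{n-1}$ if $G=G_3$. The probability of that event tends to one as $\eta\downarrow0$.*

*Proof.* For the classical penalty, $\nabla\varphi$ is a continuous selection of the maps
$$\nabla f(x)+\zeta(x-\bar x)+\sum_{i\in I}\big(y_i+\rho g_i(x)\big)\nabla g_i(x),\qquad I\subseteq\{1,\dots,l\}.$$
Each has a locally Lipschitz Jacobian, so Theorem 2.4 gives part 1. Part 2 is Theorem 3.4 with $f_0=\varphi$ and $p=0$. Its last assertion holds because $\sup_x\|\nabla^2G(x)\|$ is finite almost surely. □

For example, when $n=100$, doubling the number of correct digits asymptotically takes at most about $20.6$ gradients with the classical penalty. For the analytic perturbations in part 2, it takes at least about $17.6$, whatever the penalty and the method. By (16), the ratio of these two numbers tends to one as $n\to\infty$.

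Part 1 extends to minimization over a box $X$ when $\nabla\varphi$ has a known global Lipschitz constant $L$. Let $\Pi_X$ denote projection onto $X$. The map $T(x)=\Pi_X(x-\nabla\varphi(x)/L)$ is a piecewise $C^{1,1}$ contraction. Thus $I-T$ is regular, its zero is the constrained minimizer, and Theorem 2.4 applies.

There is a similar conclusion for second-order solvers of (17). With the classical penalty, semismooth Newton converges locally with order at least two [16]. With any penalty, Theorem 3.4 for $p=1$ bounds the order on the analytic perturbations by the root of $t^{n-1}(t-2)=2$. That root is at most $2+2^{2-n}$, even if every past value, gradient and Hessian is retained.

## 5 Conclusions

For strongly convex subproblems, replacing the classical penalty by a smooth one cannot improve the leading term $(n/\ln n)\ln\ln(1/\varepsilon)$ of the worst-case first-order evaluation count. This supports, for all possible inner solvers, the preference for the classical penalty that Eckstein and Silva reached experimentally.

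The results concern a single subproblem at high accuracy. They do not compare outer iterations or analyze a particular conjugate gradient code. Algorithm 2.2 is designed to establish an attainable order, and its nearly parallel directions would be poorly conditioned in floating-point arithmetic. The exact optimal orders in the last three rows of the table remain undetermined within the stated intervals.

## A Convergence of the random series

Fix an integer $\sigma\ge0$. If $|\alpha|=j$, every derivative of $e^{-\|x\|^2}x^\alpha$ of order at most $\sigma$ is bounded by
$$C(j+1)^\sigma\sup_{r\ge0}e^{-r^2}(1+r)^{j+\sigma}\le C_1^{\,j+1}(j+1)^{j/2}.$$
There are at most $(j+1)^n$ such multi-indices. After division by $j!$, the resulting bounds are summable. Since $\mathbb E|\xi_\alpha|\le1$, series (7) and its derivatives almost surely converge absolutely and uniformly on $\mathbb R^n$. Also, $\sum_\alpha|\xi_\alpha|R^{|\alpha|}/|\alpha|!$ has finite expectation for every integer $R\ge1$. Hence $G_{\rm an}$ almost surely extends to an entire function.

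In (8), the supports at each level overlap a bounded number of times. The $C^\sigma$ norm of level $i$ is therefore at most
$$C(i+1)^{-3}\max_{a,\alpha}|\xi_{i,a,\alpha}|.$$
The maximum is over $O(4^{ni})$ standard normal variables, so its expectation is $O(\sqrt{i+1})$. The expected norms are summable, and (8) converges almost surely in the uniform $C^\sigma$ norm.

The same estimates, without the Gaussian factors, show that the vectors representing the evaluations in Lemma 3.1 are summable, and hence square-summable.
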